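# Self-improvement of nested drift conditions for reversible Markov kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two nested drift conditions give the rate $o(1/n)$ in total variation and, in general, no better power. We show that for reversible kernels the constant relating the two drift functions can force an arbitrarily large exponent. Let the kernel be irreducible, aperiodic and reversible with respect to $\pi$, and let $\sigma$ be the hitting time of a petite set whose return time has a uniformly bounded second moment. If $\mathrm{Var}_x\,\sigma\le\theta(\mathbb E_x\sigma)^2+K<\infty$ for all $x$, with $0<\theta<1$, then the $\pi$-averaged total variation distance is $O(n^{-r})$ for every $r<1+1/\theta$. No further assumption is made on the tails of $\pi$ or on the jumps. A drift version of the criterion reaches the critical exponent. The exponent is optimal, and the result fails both at $\theta=1$ and without reversibility. For reversible kernels we also find the best constants comparing, in $L^{p/k}(\pi)$ with $p\ge k$, the $k$th rising factorial moment of $\sigma$ with the $k$th power of its mean. A random walk Metropolis algorithm shows that the exponent and the lower constants are optimal.

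*MSC:* 60J05; 60J10; 60J22

*Keywords:* Reversible Markov chains; Nested drift conditions; Hitting times; Polynomial convergence; Best constants

## 1. Introduction

Throughout, $\{\Phi_n\}$ is a Markov chain with transition kernel $P$ on a space $\mathscr X$ whose $\sigma$-field is countably generated, and $\pi$ is an invariant probability measure. The kernel is *reversible* if the measure $\pi(dx)P(x,dx')$ is symmetric. The terms $\psi$-irreducible, aperiodic and petite are used as in Meyn and Tweedie (1993), hereafter MT. For a measurable set $C$, put
$$\sigma_C:=\inf\{n\ge0:\Phi_n\in C\},\qquad \tau_C:=\inf\{n\ge1:\Phi_n\in C\}.$$
We write $\|f\|_r$ for the $L^r(\pi)$ norm of a function and $\|\mu\|_f:=\sup_{|g|\le f}|\mu(g)|$ for a signed measure. The choice $f=1$ gives the total variation norm. The distances
$$d_n(x):=\|P^n(x,\cdot)-\pi\|_{\rm TV},\qquad \bar d_n:=\pi(d_n)$$
are non-increasing in $n$ and bounded by 2.

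Two standard results will be needed (MT, Theorems 14.2.2 and 14.0.1).

**Proposition 1.** (i) *If $V,f\ge0$ and $PV+f\le V$ on $C^c$, then $\mathbb E_x[\sum_{n<\sigma_C}f(\Phi_n)]\le V(x)$.*

(ii) *Let $P$ be $\psi$-irreducible and aperiodic, and let $C$ be petite. Suppose that $W:\mathscr X\to[1,\infty)$ satisfies $PW\le W-1+b\mathbb 1_C$ for some $b<\infty$, and that $\pi(W)<\infty$. Then there is $B<\infty$ such that $\sum_nd_n(x)\le BW(x)$ for all $x$.*

### 1.1. Nested drift conditions and their minimal solutions

Building on Tweedie (1983) and Tuominen and Tweedie (1994), Fort and Moulines (2003) introduced the condition $D[1,q,C]$. It asks for functions $1=V_0\le V_1\le\dots\le V_q$, bounded on $C$, and finite constants $b_k$ such that
$$PV_{k+1}+V_k\le V_{k+1}+b_k\mathbb 1_C,\qquad 0\le k<q.$$
They show that it is equivalent to $\sup_C\mathbb E_x[\tau_C^q]<\infty$. They also show that it gives $d_n(x)=o(n^{1-q})$ on $\{V_q<\infty\}$ when $P$ is $\psi$-irreducible and aperiodic and $C$ is petite. Their Proposition 3 identifies the minimal solutions, which can be written as
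$$U_k=1+T_1+\dots+T_k,\qquad T_k(x):=\mathbb E_x\binom{\sigma_C+k-1}{k}.$$
In particular,
$$T_1(x)=\mathbb E_x\sigma_C,\qquad 2T_2(x)=\mathrm{Var}_x\,\sigma_C+T_1(x)^2+T_1(x).\tag{1}$$

In this theory each further power of $n$ costs one more drift function, and the relative size of the functions plays no role in the exponent. In the Metropolis and state-space examples of Fort and Moulines, however, $V_k$ is comparable to $V_1^k$ whenever the drift functions are powers of $|x|$. This suggests a question: *does the constant in $U_2\le\lambda U_1^2$ say anything about the higher levels of the hierarchy, and hence about the rate?*

For general kernels it does not (Section 2.2). For reversible kernels we show that each $\lambda\in(1/2,1)$ yields the exponent $2\lambda/(2\lambda-1)$, and no larger one. Sections 3 and 4 treat the higher levels.

The single drift conditions of Jarner and Roberts (2002) and Douc et al. (2004) give only $o(1/n)$ under our hypotheses. Weak Poincaré inequalities convert a Lyapunov function into a rate once the tails of $\pi$ are known (Cattiaux et al., 2010; Andrieu et al., 2023); here the tail estimate is a conclusion. Jarner and Tweedie (2003) deduce moments of $\pi$ from a given rate, for chains of random-walk type. Brešar et al. (2025) use reversed drift inequalities to prove lower bounds, whereas we use one to prove an upper bound.

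The principle that reversibility limits the concentration of hitting times is not new. It appears in Gurel-Gurevich and Nachmias (2013) for return times on graphs, and in the thermodynamic uncertainty relations (Barato and Seifert, 2015; Pal et al., 2021). The closest result we know is that of Chiclana (2026), who bounds from below the variance of the hitting time between two states of a finite reversible chain. Diffusive behaviour of Metropolis algorithms is studied by Liu et al. (2026). To our knowledge, neither the self-improvement nor the lower constants obtained below appear in earlier work.

### 1.2. A two-function drift condition

Let $C$ be a measurable set and $1/2<\lambda<1$. Consider the following assumption.

> $\mathbf R[\lambda,C]$ There exist measurable functions $V_1,V_2:\mathscr X\to[1,\infty)$, bounded on $C$, and a constant $0\le b<\infty$ such that
> $$PV_2\le V_2-V_1+b\mathbb 1_C\quad\text{on }\mathscr X,\tag{2}$$
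> $$PV_1\ge V_1-1\quad\text{and}\quad V_2\le\lambda V_1^2\quad\text{on }C^c.\tag{3}$$

The inequality for $PV_1$ is the reverse of Foster's. It prevents one from lowering $\lambda$ by multiplying both functions by a large constant. In this subsection,
$$p:=\frac{2\lambda}{2\lambda-1}\in(2,\infty),\qquad\text{so that}\qquad\lambda=\frac p{2(p-1)}.$$

Reversibility will enter through the following two-function inequality, which is in the spirit of the identity of Picone (1910).

**Lemma 1.** *Let $\gamma\ge0$, and let $g,h,\Psi:(0,\infty)\to(0,\infty)$ be $C^1$ functions with*
$$\Psi'=g'h',\qquad g'h-\Psi=\gamma\,(gh'-\Psi).\tag{4}$$
*For $z=(u,w)\in(0,\infty)^2$ set $y:=w/h(u)$ and*
$$A(z):=y^{-\gamma}\big(\Psi(u)y,\,-g(u)\big),\qquad \omega(u):=\exp\int_1^u\frac{\Psi}{gh}.$$
*Then, for all $z=(u,w)$ and $\tilde z=(\tilde u,\tilde w)$ in $(0,\infty)^2$,*

(i) $\langle A(z)-A(\tilde z),z-\tilde z\rangle\ge0$;

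(ii) $\langle A(z),z-\tilde z\rangle\ge0$ *whenever* $w/\omega(u)\le\tilde w/\omega(\tilde u)$.

**Proof.** Move from $\tilde z$ to $z$ with constant velocity $(\xi,\eta)=z-\tilde z$. Along this segment $\eta=h'y\xi+h\dot y$, and the derivative of $\langle A,(\xi,\eta)\rangle$ equals
$$(\Psi'-g'h')y^{1-\gamma}\xi^2+\{(1-\gamma)\Psi-g'h+\gamma gh'\}y^{-\gamma}\xi\dot y+\gamma gh\,y^{-\gamma-1}\dot y^2.$$
The first two terms vanish by (4) and the third is non-negative. This proves (i).

Using (4) again,
$$\frac{\omega''}{\omega}=\frac{(g'h-\Psi)(gh'-\Psi)}{(gh)^2}=\gamma\,\frac{(gh'-\Psi)^2}{(gh)^2}\ge0.$$
So $\omega$ is convex, and
$$\langle A(z),z-\tilde z\rangle=y^{-\gamma}g(u)\Big\{\tilde w-w\,\frac{\omega(u)+\omega'(u)(\tilde u-u)}{\omega(u)}\Big\}\ge y^{-\gamma}g(u)\Big\{\tilde w-w\,\frac{\omega(\tilde u)}{\omega(u)}\Big\}.$$
This proves (ii). □

Condition (2) alone gives only a first moment of $V_1$ under $\pi$. The next result gives a tail of order $p$, with an explicit constant. It does not require irreducibility.

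**Proposition 2.** *Assume that $P$ is reversible and that $R[\lambda,C]$ holds. Set $m:=\sup_CV_1$, $\gamma:=(p-1)(p-2)/2$, $y_0:=V_2/(\lambda V_1^2)$ and*
$$\kappa:=\int_CV_1^{p-1}y_0^{-\gamma}\,\{y_0V_1(V_1-PV_1)+PV_2-V_2\}\,d\pi.$$
*Then $0\le\kappa<\infty$ and, for all $t\ge3m/2$,*
$$\pi(V_1\ge t)\le\frac{27p^2}{p-2}\,\kappa\,t^{-p}.\tag{5}$$

**Proof.** *Step 1: a lower bound for $V_2$.* On $C^c$, Jensen's inequality, (2) and (3) give
$$P\sqrt{V_2}\le\sqrt{V_2-V_1}\le\sqrt{V_2}-\frac{V_1}{2\sqrt{V_2}}\le\sqrt{V_2}-\frac12.\tag{6}$$
By Proposition 1(i), $T_1\le2\sqrt{V_2}\le2V_1$ on $C^c$. A second application shows that, for $x\notin C$,
$$V_2(x)\ge\mathbb E_x\sum_{n<\sigma_C}V_1(\Phi_n)\ge\frac12\,\mathbb E_x\sum_{n<\sigma_C}T_1(\Phi_n)=\frac14\,\mathbb E_x[\sigma_C(\sigma_C+1)]\ge\frac{T_1(x)^2}4.\tag{7}$$
Iterating the first inequality of (3) gives
$$V_1(x)\le T_1(x)+m+\mathbb E_x[V_1(\Phi_n);\sigma_C>n].$$
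The last term tends to zero, because it is summable by (7). Hence
$$V_2\ge\tfrac14(V_1-m)_+^2\quad\text{on }\mathscr X.\tag{8}$$

*Step 2: an integral inequality.* Fix $M\ge m$. On $(0,M]$ take
$$g(u)=u^{p-1},\qquad h(u)=\lambda u^2,\qquad\Psi(u)=u^p,$$
and continue each function beyond $M$ by its tangent line at $M$. On $(0,M]$ we have $g'h'=pu^{p-1}$, $g'h-\Psi=(p/2-1)u^p$ and $gh'-\Psi=u^p/(p-1)$, so (4) holds there. Beyond $M$ the three derivatives are constant, and hence so are $g'h-\Psi$ and $gh'-\Psi$. Thus (4) holds on $(0,\infty)$.

For $u=M(1+v)$ with $v\ge0$,
$$g=M^{p-1}(1+(p-1)v),\qquad h=\lambda M^2(1+2v),\qquad\Psi=M^p(1+pv).\tag{9}$$
It follows that $\Psi/(gh)=1/u+O(u^{-2})$, and therefore $\omega(u)=O(u)$, as $u\to\infty$.

Put $V:=(V_1,V_2)$ and $D_R:=\{V_2\le R\,\omega(V_1)\}$. These sets increase to $\mathscr X$ and contain $C$ for large $R$. By (8), $V$ is bounded on each of them. So is $PV$, because (2) implies $V_1\le V_2+b$ and $PV_2\le V_2+b$. The function
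$$F(x,x'):=\langle A(V(x)),V(x)-V(x')\rangle$$
is therefore integrable on $D_R\times\mathscr X$ with respect to $\pi(dx)P(x,dx')$. Its integral over $D_R\times D_R$ is non-negative, by reversibility and Lemma 1(i). It is pointwise non-negative on $D_R\times D_R^c$, by Lemma 1(ii). With $y:=V_2/h(V_1)$, we conclude that
$$\int_{D_R}a\,d\pi\ge0,\qquad a:=y^{-\gamma}\{\Psi(V_1)\,y\,(V_1-PV_1)-g(V_1)(V_2-PV_2)\}.\tag{10}$$

On $C$ we have $V_1\le M$, so $\int_Ca\,d\pi=\kappa$, which is finite. On $C^c$,
$$a\le y^{-\gamma}\{\Psi(V_1)y-g(V_1)V_1\}.$$
Where $V_1\le M$, the right-hand side is non-positive, since $y\le1$. Where $V_1=M(1+v)$ with $v>0$, we have $y\le\bar y(v):=(1+v)^2/(1+2v)$, and (9) gives
$$\Psi(V_1)\bar y(v)-g(V_1)V_1=-(p-2)M^p\,\frac{v^2(1+v)}{1+2v}.$$
This quantity is negative and $y^{-\gamma}\ge\bar y(v)^{-\gamma}$. Hence at such points
$$a\le-(p-2)M^p\varphi(v),\qquad\varphi(v):=\bar y(v)^{-\gamma}\,\frac{v^2(1+v)}{1+2v}.$$
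Letting $R\to\infty$ in (10), we obtain
$$(p-2)\int_{\{V_1>M\}}\varphi(V_1/M-1)\,d\pi\le\kappa M^{-p},\qquad M\ge m.\tag{11}$$

*Step 3: the tail bound.* Let $t_0:=t/(1+1/p)\ge m$, and integrate (11) against $dM/M$ over $[t_0,\infty)$. The right-hand side gives $\kappa t_0^{-p}/p\le e\kappa t^{-p}/p$. On the left, substitute $v=V_1/M-1$. On $\{V_1\ge t\}$ the inner integral is at least
$$\int_0^{1/p}\bar y(v)^{-\gamma}\frac{v^2}{1+2v}\,dv\ge\frac{e^{-1/2}}{6p^3},$$
because $\bar y(v)\le1+p^{-2}$, $\gamma\le p^2/2$ and $1+2v\le2$ in this range. Since $6e^{3/2}<27$, (5) follows. □

To turn a tail bound into a rate we use an elementary iteration of the kind introduced by Burkholder and Gundy (1970).

**Lemma 2.** *Let $P$, $C$ and $W$ be as in Proposition 1(ii), and suppose that $\pi(W>t)=O(t^{-r})$ for some $r>1$. Then, for $0\le\alpha<r$,*
$$\int\pi(dx)\,\|P^n(x,\cdot)-\pi\|_{W^\alpha}=O(n^{\alpha-r}).$$

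**Proof.** By Proposition 1(ii) and monotonicity, $d_n\le BW/n$. Let $\mu_x:=P^n(x,\cdot)-\pi$. Then
$$P^{2n}(x,\cdot)-\pi=\int\mu_x(dx')\{P^n(x',\cdot)-\pi\},$$
so that, for any $\delta>0$,
$$d_{2n}(x)\le\delta\,d_n(x)+2|\mu_x|(W>\delta n/B).$$
Since $\int\pi(dx)|\mu_x|\le2\pi$, we get $\bar d_{2n}\le\delta\bar d_n+4\pi(W>\delta n/B)$. With $\delta=2^{-r-1}$ this becomes $(2n)^r\bar d_{2n}\le\frac12n^r\bar d_n+O(1)$. Thus $\bar d_n=O(n^{-r})$ along powers of 2, and then for all $n$ by monotonicity.

Finally, the integral in the statement is at most $n^\alpha\bar d_n+2\pi(W^\alpha\mathbb 1_{W>n})=O(n^{\alpha-r})$. □

Proposition 2 and Lemma 2 together give the main result.

**Theorem 1.** *Let $P$ be $\psi$-irreducible, aperiodic and reversible. Assume $R[\lambda,C]$ for a petite set $C$ and some $\lambda\in(1/2,1)$, and set $p=2\lambda/(2\lambda-1)$. Then, for $0\le\alpha<p$,*
$$\int\pi(dx)\,\|P^n(x,\cdot)-\pi\|_{V_1^\alpha}=O(n^{\alpha-p}).$$
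*In particular $d_n(x)=O(n^{-p})$ whenever $\pi(\{x\})>0$, and for $\pi$-almost every $x$ we have $n^rd_n(x)\to0$ for all $r<p$.*

**Proof.** By (6) and (2), $W:=2\sqrt{V_2}$ satisfies $PW\le W-1+b'\mathbb 1_C$ for some finite $b'$. By (3) and (8), $W/V_1$ is bounded above and below by positive constants. Proposition 2 therefore allows us to apply Lemma 2 with $r=p$.

For the last statement, use $\pi(\{x\})d_n(x)\le\bar d_n$, the almost everywhere finiteness of $\sum_nn^{r-1}d_n$ for $r<p$, and the monotonicity of $d_n$. □

### 1.3. Reduction to the variance of the hitting time

For the minimal solutions, $R[\lambda,C]$ becomes a statement about relative variance.

**Corollary 1.** *Let $P$ be $\psi$-irreducible, aperiodic and reversible, and let $C$ be a petite set such that $D[1,2,C]$ holds. Suppose that, for some $0<\theta<1$ and $K<\infty$,*
$$\mathrm{Var}_x\,\sigma_C\le\theta\,(\mathbb E_x\sigma_C)^2+K<\infty\qquad\text{for all }x.\tag{12}$$
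*Then $\pi(T_1^r)<\infty$ and $\bar d_n=O(n^{-r})$ for every $0<r<1+1/\theta$.*

**Proof.** On $C^c$ we have $PU_1=U_1-1$ and $PU_2=U_2-U_1$. On $C$, both $PU_1$ and $PU_2$ are bounded. By (1),
$$2U_2=\mathrm{Var}\,\sigma_C+U_1^2+U_1.$$
Fix $\lambda\in((1+\theta)/2,1)$. By (12), for $m$ large we have $U_2\le\lambda U_1^2$ outside $C':=\{U_1\le m\}\supset C$, and $U_2$ is bounded on $C'$. So $R[\lambda,C']$ holds with $V_k=U_k$.

Proposition 2 gives $\pi(U_1>t)=O(t^{-p})$, and Lemma 2, applied with $W=U_1$ and the set $C$, gives $\bar d_n=O(n^{-p})$. As $\lambda\downarrow(1+\theta)/2$, the exponent $p$ increases to $1+1/\theta$. □

**Remark 1.** Suppose in addition that $C$ is a single point. Theorem 2 below gives $\pi(T_k)\le\pi(T_1^k)<\infty$ for all integers $k<1+1/\theta$. Kac's formula (MT, Theorem 10.4.9) gives
$$\pi(T_k)=\int_C\pi(dx)\,\mathbb E_x\binom{\tau_C+k-1}{k+1}.$$
Hence $D[1,2,C]$ and (12) imply $D[1,q,C]$ for every integer $q<2+1/\theta$.

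**Remark 2.** The corollary can also be read as an obstruction. Under its other assumptions, if $\pi(T_1^p)=\infty$ for some $p\ge2$, then (12) fails for every $\theta<1/(p-1)$. However its moves are designed, a reversible sampler whose mean hitting time is heavy-tailed under $\pi$ cannot return from the tails in nearly deterministic time.

## 2. Examples

In this section $\mathscr X=\mathbb Z_+$ and $C=\{0\}$. Lower bounds on the rate come from the inequality
$$\bar d_n\ge\sum_{x\in B}\pi(x)\{\pi(0)-\mathbb P_x(\sigma_C\le n)\},\qquad B\subset\mathbb Z_+,\tag{13}$$
which holds because $d_n(x)\ge\pi(0)-P^n(x,0)$. For an integer $k\ge1$ and a real $p\ge k$, define
$$c_k(p):=\prod_{j=1}^k\frac p{j(p+1-j)}.\tag{14}$$
Thus $c_1(p)=1$ and $c_2(p)=p/(2(p-1))$. For $k\ge2$, $c_k(p)$ decreases in $p$ from $k^k/(k!)^2$ to $1/k!$.

### 2.1. Random walk Metropolis algorithm

Let $p\ge2$ and $s:=2p+1$. Take the target $\pi(x)\propto\Gamma(x+1)/\Gamma(x+s+1)$, which decays like $x^{-s}$, and symmetric nearest-neighbour proposals. The Metropolis kernel is
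$$P(x,x+1)=\frac{x+1}{2(x+s+1)}\quad(x\ge0),\qquad P(x,x-1)=\frac12\quad(x\ge1),$$
with the remaining mass at $x$. It is irreducible, aperiodic and reversible.

**Lemma 3.** (i) *If $p>2$, then $R[\lambda,\{0\}]$ holds with $\lambda=p/(2(p-1))$, $V_1(x)=(x+s)(x+s+1)/(2p)$ and $V_2=\lambda V_1^2$.*

(ii) *There is $c>0$ such that $\bar d_n\ge cn^{-p}$ for all $n\ge1$.*

(iii) *For every integer $k\ge1$, $T_k(x)\sim c_k(p)\,(x^2/2p)^k$ as $x\to\infty$. This holds uniformly for $p$ in compact subsets of $[k\vee2,\infty)$. For each $x$, $T_k(x)$ is bounded on such subsets.*

The proof is given in Appendix A. The rate in (ii) agrees with the one known on the real line (Jarner and Roberts, 2007).

Parts (i) and (ii) show that the exponent in Theorem 1 is optimal for every $\lambda\in(1/2,1)$. By (iii) and (1), $\mathrm{Var}_x\,\sigma_C\sim T_1(x)^2/(p-1)$. So (12) holds whenever $p>1+1/\theta$, and the exponent in Corollary 1 cannot be increased either.

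### 2.2. Two chains without self-improvement

Fix $\varepsilon>0$.

*The case $\lambda=\theta=1$.* Let $\pi(0)=1/2$ and $\pi(x)\propto x^{-2-\varepsilon}$ for $x\ge1$. For $x\ge1$ put $P(x,0)=1/x$ and $P(0,x)=2\pi(x)/x$, and leave the remaining mass on the diagonal. This kernel is irreducible, aperiodic and reversible.

From $x\ge1$ the hitting time is geometric with mean $x$, so $T_k(x)=x^k$. Hence $D[1,2,C]$ holds, $U_2\le U_1^2$ and $\mathrm{Var}_x\,\sigma_C\le T_1(x)^2$. However, (13) with $B=\{x\ge4n\}$ gives $\bar d_n\ge cn^{-1-\varepsilon}$. The guaranteed exponent therefore drops from 2 to 1 at $\lambda=1$.

*A non-reversible chain.* Let $P(x,x-1)=1$ for $x\ge1$, and $P(0,x)\propto(x+1)^{-3-\varepsilon}$ for $x\ge0$. Then $D[1,2,C]$ holds, and $\sigma_C=x$ has variance zero. Condition $R[\lambda,C']$ holds for every $\lambda\in(1/2,1)$, with a suitable finite set $C'$. Here $\pi(x)$ is of order $x^{-2-\varepsilon}$, and (13) with $B=\{x>n\}$ again gives $\bar d_n\ge cn^{-1-\varepsilon}$.

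## 3. Best constants for the nested drift functions

Proposition 5 of Fort and Moulines (2003) expresses rates through moments $\pi(V_q^\beta)$ with $\beta\le1$. We now take $\beta\ge1$ and determine how small or large such a moment can be, given the corresponding moment of the first function.

**Theorem 2.** *Let $P$ be reversible and $C$ measurable. For every integer $k\ge2$ and every real $p\ge k$,*
$$c_k(p)\,\|T_1\|_p^k\le\|T_k\|_{p/k}\le\|T_1\|_p^k,\tag{15}$$
*where infinite values are allowed. Both constants are best possible.*

For $p=k$ the result reads
$$\frac{k^k}{(k!)^2}\,\pi(T_1^k)\le\pi(T_k)\le\pi(T_1^k).$$
In this case the upper bound is a known inequality for symmetric non-negative matrices (London, 1966; Hoffman, 1967), applied to the Green kernel. For $p=k=2$ both bounds reduce to the familiar identity $\pi(T_2)=\pi(T_1^2)$. Jensen's inequality gives the lower bound with constant $1/k!$, and reversibility improves this by the factor $k^k/k!$, which grows exponentially in $k$. Earlier bounds on the moments $\pi(T_k)$ relate them to the Dirichlet eigenvalue (Dryden et al., 2017; Huang and Wang, 2022) and so are of use when the killed chain has a spectral gap.

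**Proof.** We may assume $\pi(C^c)>0$. Fix $0<\rho<1$ and work on $C^c$ with
$$Qf:=\rho P(\mathbb 1_{C^c}f),\qquad G:=\sum_{n\ge0}Q^n,\qquad S_j:=G^j1.$$
The kernels $Q$ and $G$ are symmetric with respect to $\pi$. Moreover,
$$S_j-QS_j=S_{j-1},\qquad1\le S_j\le(1-\rho)^{-j},$$
and
$$S_j(x)=\sum_{n\ge0}\binom{n+j-1}{j-1}\rho^n\,\mathbb P_x(\sigma_C>n)\ \uparrow\ T_j(x)\quad\text{as }\rho\uparrow1.$$
By monotone convergence it suffices to prove
$$c_k(p)\|S_1\|_p^k\le\|S_k\|_{p/k}\le\|S_1\|_p^k,\tag{16}$$
where the $S_j$ are extended by zero on $C$. Write $c_j=c_j(p)$ and $I:=\pi(S_1^p)$.

*Lower bound.* Let $\nu:=S_1^p\pi/I$ and $y_j:=S_j/(c_jS_1^j)$, so that $y_1=1$. For $2\le j\le k$, the choice
$$g=u^{p+1-j},\qquad h=c_ju^j,\qquad\Psi=c_{j-1}u^p,\qquad\gamma=\gamma_j:=\frac{(p+1-j)(p-j)}{j(j-1)}$$
satisfies (4), because $j(p+1-j)c_j=pc_{j-1}$. Since $j(p+1-j)\ge p$, we also have
$$\langle A(z),z\rangle=(c_{j-1}-c_j)\,y^{1-\gamma}u^{p+1}\ge0.$$
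Put $Z:=(S_1,S_j)$. By the symmetry of $Q$,
$$\begin{aligned}\int_{C^c}\langle A(Z),Z-QZ\rangle\,d\pi={}&\frac12\iint_{C^c\times C^c}\pi(dx)Q(x,dx')\,\langle A(Z(x))-A(Z(x')),Z(x)-Z(x')\rangle\\&+\int_{C^c}(1-Q1)\,\langle A(Z),Z\rangle\,d\pi.\end{aligned}$$
Both terms on the right are non-negative, the first by Lemma 1(i). As $Z-QZ=(1,S_{j-1})$, this says that
$$\nu\big(y_j^{-\gamma_j}(y_j-y_{j-1})\big)\ge0.\tag{17}$$

Let $f_j$ be a primitive of $y\mapsto y^{-\gamma_j}$. It is concave, so
$$f_j(y_j)-f_j(y_{j-1})\ge y_j^{-\gamma_j}(y_j-y_{j-1}).$$
Denote the power means by $\mathsf M_\beta(y):=\nu(y^\beta)^{1/\beta}$, with $\mathsf M_0(y):=\exp\nu(\log y)$. Then (17) implies
$$\mathsf M_{1-\gamma_j}(y_j)\ge\mathsf M_{1-\gamma_j}(y_{j-1}).$$
Power means increase with their order, and $1-\gamma_2\le\dots\le1-\gamma_k\le1\le p/k$. The inequalities can therefore be chained:
$$\mathsf M_{p/k}(y_k)\ge\mathsf M_{1-\gamma_k}(y_k)\ge\mathsf M_{1-\gamma_{k-1}}(y_{k-1})\ge\dots\ge\mathsf M_{1-\gamma_2}(y_2)\ge\mathsf M_{1-\gamma_2}(y_1)=1.$$
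Since $\pi(S_k^{p/k})=c_k^{p/k}I\,\nu(y_k^{p/k})$, this is the lower bound in (16).

*Upper bound.* We show by induction that $\pi(S_j^{p/j})\le I$ for $j\le k$. The case $j=1$ is trivial. Assume the bound for some $j<k$ and put $r:=(p-1)/j\ge1$. Jensen's inequality gives $S_{j+1}^r\le S_1^{r-1}G(S_j^r)$. By the symmetry of $G$ and Hölder's inequality,
$$\int_{C^c}S_1^{1-r}S_{j+1}^r\,d\pi\le\pi(S_1S_j^r)\le I^{1/p}\,\pi(S_j^{p/j})^{1-1/p}\le I.$$
With $a:=p/((j+1)r)\le1$, we have on $C^c$
$$S_{j+1}^{p/(j+1)}=(S_1^{1-r}S_{j+1}^r)^a\,(S_1^p)^{1-a}.$$
Hölder's inequality completes the induction.

*Optimality.* The first chain of Section 2.2, with $1+\varepsilon>p$, gives equality in the upper bound. For the lower bound, take the chain of Section 2.1 with parameter $p'>p$. Then $\pi(T_1^p)$ is comparable to $\sum_{x\ge1}x^{2p-2p'-1}$, which is finite and diverges as $p'\downarrow p$. By Lemma 3(iii), each finite set of states contributes a bounded amount to $\pi(T_1^p)$ and to $\pi(T_k^{p/k})$, while $T_k(x)/T_1(x)^k\to c_k(p')$ uniformly in $p'\in[p,p+1]$. Hence $\|T_k\|_{p/k}/\|T_1\|_p^k\to c_k(p)$ as $p'\downarrow p$. □

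**Remark 3.** Take $k=2$ in (15) and use (1) and Minkowski's inequality. For every reversible kernel and every $p\ge2$ with $\pi(T_1^p)<\infty$,
$$\|\mathbb E_\cdot\,\sigma_C\|_p^2\le(p-1)\,\|\mathrm{Var}_\cdot\,\sigma_C+\mathbb E_\cdot\,\sigma_C\|_{p/2}.\tag{18}$$
Suppose now that, in the setting of Corollary 1, $\mathrm{Var}\,\sigma_C+T_1\le KT_1^{2-\alpha}$ for some $0<\alpha\le1$. Then (12) holds for every $\theta>0$, so all moments of $T_1$ are finite. Inequality (18) gives $\|T_1\|_p^\alpha\le K(p-1)$ for all $p\ge2$. Two moments of the hitting time thus force $\pi(\exp(cT_1^\alpha))<\infty$ for some $c>0$.

## 4. Self-improvement of higher drift conditions

The constants of Theorem 2 are also the thresholds at which the $k$th level of the hierarchy improves itself. The proof raises the integrability in small steps, as in the lemma of Gehring (1973).

**Theorem 3.** *Let $P$ be reversible, $C$ measurable and $k\ge2$ an integer. Assume that $\pi(T_1^k)<\infty$ and that $T_k\le\lambda T_1^k+K$ for some $\lambda,K\in(0,\infty)$. Then $\pi(T_1^p)<\infty$ for every $p\ge k$ such that $c_k(p)>\lambda$.*

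*If in addition $P$ is $\psi$-irreducible and aperiodic, $C$ is petite, $T_1$ is finite everywhere and $\sup_C\mathbb E_x\tau_C<\infty$, then $\bar d_n=O(n^{-p})$ for these values of $p$.*

The integrability assumption holds under $D[1,k+1,C]$, since $T_1^k\le k!\,V_k$ and $\pi(V_k)<\infty$ (MT, Theorem 14.3.7).

**Proof.** Keep the functions $S_j$ of Section 3, and put $z:=1-\rho$. On $C^c$ we have $T_1\ge1$, and so
$$\mathbb E_x\sigma_C^2\le(k!\,T_k(x))^{2/k}\le K_1T_1(x)^2,\qquad K_1:=(k!(\lambda+K))^{2/k}.$$
For $0\le t\le1$,
$$S_1(x)=\frac{\mathbb E_x[1-\rho^{\sigma_C}]}{z}\ge\frac{\mathbb E_x[1-e^{-zt\sigma_C}]}{z}\ge tT_1(x)-\frac{K_1z}{2}\,t^2T_1(x)^2.$$
Let $0<\delta<2/K_1$. Choosing $t$ so that $tT_1=T_1\wedge(\delta/z)$ gives, $\pi$-almost everywhere,
$$S_1\ge(1-K_1\delta/2)\,\big(T_1\wedge(\delta/z)\big).$$
On the other hand, $S_k\le T_k\wedge z^{-k}$ gives
$$S_k\le\lambda\big(T_1\wedge(\lambda^{-1/k}/z)\big)^k+K.$$

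Fix $p\ge k$ with $c_k(p)>\lambda$, and take $\delta$ so small that
$$\eta:=\frac{\lambda}{c_k(p)(1-K_1\delta/2)^k}<1,\qquad L:=\frac{\lambda^{-1/k}}{\delta}>1.$$
For $r\in[k,p]$ set $N_r(M):=\|T_1\wedge M\|_r^k$. Apply the lower bound in (16) with exponent $r$, and use $c_k(r)\ge c_k(p)$ and Minkowski's inequality. With $M=\delta/z$ and $K_2:=\eta K/\lambda$, this yields
$$N_r(M)\le\eta\,N_r(LM)+K_2,\qquad M>\delta.\tag{19}$$

Choose $\epsilon>0$ with $\eta L^\epsilon<1$; it does not depend on $r$. Suppose that $\pi(T_1^{r_0})<\infty$ and $k\le r_0\le r\le(r_0+\epsilon)\wedge p$. Then
$$N_r(M)\le\big(M^{r-r_0}\pi(T_1^{r_0})\big)^{k/r}=O(M^\epsilon)\quad\text{as }M\to\infty.$$
Iterating (19) $n$ times and letting $n\to\infty$ gives $N_r(M)\le K_2/(1-\eta)$ for all $M>\delta$. Hence $\pi(T_1^r)<\infty$. Starting from $r_0=k$, we reach $p$ in finitely many steps.

The last assertion follows from Lemma 2 with $W=1+T_1$. □

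**Remark 4.** For $p>k$, the chain of Section 2.1 satisfies the assumptions of Theorem 3 for every $\lambda>c_k(p)$, and has $\pi(T_1^p)=\infty$. So the threshold $c_k(p)$ cannot be raised. Unlike Theorem 1, Theorem 3 does not reach the critical exponent. It also gives no information when $\lambda\ge k^k/(k!)^2$; for $k=2$, Section 2.2 shows that this restriction is necessary.

## Appendix A. Proof of Lemma 3

(i) For $x\ge1$ we have $V_1(x)-V_1(x-1)=(x+s)/p$. Therefore
$$V_1(x)-PV_1(x)=\frac{(x+s)-(x+1)}{2p}=1$$
and
$$\sum_{x'}P(x,x')\{V_1(x')-V_1(x)\}^2=\frac{(x+s)^2+(x+1)(x+s+1)}{2p^2}\le\frac2p\,V_1(x).$$
It follows that $PV_2\le V_2-2\lambda(1-1/p)V_1=V_2-V_1$ on $C^c$. The other requirements are immediate, since $V_1>2$.

(ii) At a state $x'\ge1$ the mean increment is $-s/(2(x'+s+1))$. Start the chain at $x$ with $x^2\ge4sn$. Until it first falls below $x/2$, the mean increment is at least $-s/x$, so the drift accumulated in $n$ steps is at least $-x/4$.

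To reach 0 by time $n$, the martingale part of the chain must therefore fall to $-x/4$ or below. Its increments have conditional variance at most 1, and Doob's inequality gives
$$\mathbb P_x(\sigma_C\le n)\le16n/x^2.$$
Apply (13) with $B=\{x\ge K\sqrt n\}$, where $K^2\ge4s\vee(32/\pi(0))$. This gives $\bar d_n\ge\pi(0)\pi(B)/2$, and $\pi(B)$ is of order $n^{-(s-1)/2}=n^{-p}$.

(iii) Put $T_0:=1$. For $1\le x\le x'$, the expected number of visits to $x'$ before hitting $x-1$, starting from $x$, is $2\pi(x')/\pi(x)$. Since $T_j(x)=\mathbb E_x\sum_{n<\sigma_C}T_{j-1}(\Phi_n)$, the strong Markov property gives
$$T_j(x)-T_j(x-1)=\frac2{\pi(x)}\sum_{x'\ge x}\pi(x')\,T_{j-1}(x').$$
As $x\to\infty$ we have $\pi(x')/\pi(x)\sim(x'/x)^{-s}$, uniformly in $x'\ge x$ and locally uniformly in $s$.

Suppose that $j\le k$ and $T_{j-1}(x)\sim a_{j-1}x^{2j-2}$, which holds for $j=1$ with $a_0=1$. As $s-2j+1=2(p+1-j)\ge2$, the series converges locally uniformly in $p$, and
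$$T_j(x)-T_j(x-1)\sim\frac{a_{j-1}}{p+1-j}\,x^{2j-1}.$$
Summing over $x$ gives $T_j(x)\sim a_jx^{2j}$ with $a_j=a_{j-1}/(2j(p+1-j))$. The required uniformity and boundedness are preserved at each step. By induction, $a_k=c_k(p)(2p)^{-k}$. □
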